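# Optimal Diversity with Small Additive Loss for Fair Max-Min Diversification

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair Max-Min diversification, $n$ points of a metric space are split into $m$ groups, and we must pick $k_i$ points from group $i$ so that the closest picked pair is as far apart as possible. Addanki et al. [ICDT 2022] solve the problem exactly on a line, in time exponential in $m$. We ask how many points a group has to give up if the diversity must stay *optimal* and $m$ is arbitrary. We prove the following results:

1. On a line, a deterministic polynomial time algorithm attains the optimal diversity with $k_i-O(\log (mk_i))$ points from each group $i$. Earlier polynomial time algorithms for unrestricted $m$ lost a factor of at least 2 in diversity. A constant loss per group would give an efficient necklace splitting algorithm with linearly many cuts.
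2. A loss of one point per group changes the complexity of the problem. Without it, every factor below 2 is NP-hard on a line. With it, attaining the optimal diversity is in PPA, and is not NP-hard unless NP = coNP. The reason is that expected fairness can always be turned into guaranteed fairness at the price of one point per group.

Finally, we extend the algorithm to all metrics with claw-free conflict graphs, where a loss of five points always suffices. This gives the same additive guarantees for matchings with any number of color quotas.

## 1 Introduction

Max-Min diversification summarizes a data set by a few points, no two of which are close. The fair variant, due to Moumoulidou et al. [20], partitions the data into $m$ groups and prescribes the number $k_i$ of points to take from each. For example, a news digest may need $k_i$ stories from each of hundreds of outlets, with publication times as far apart as possible.

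This example is one-dimensional, and in one dimension Addanki et al. [1] find an optimal solution in $O(n^4\prod_i(k_i+1))$ time. With hundreds of groups this is out of reach. The same paper shows, in general metrics, that relaxed quotas can buy better diversity. It considers quotas that hold in expectation, and quotas that hold up to a factor $1-\epsilon$.

In this work, we put these two ideas together. We insist on the optimal diversity, allow any number of groups, and measure unfairness by the *number* of points that a group is missing. On a line, optimal diversity with expected fairness is easy to obtain. The question is what it costs to replace that random outcome by a single set that serves all groups at once.

### 1.1 Related Work

For general metrics and perfect fairness, Moumoulidou et al. [20] gave a $(3m-1)$-approximation, which was improved in [1, 2]. Mahabadi et al. [16] recently obtained a 6-approximation in $f(m)\,\mathrm{poly}(n)$ time, and Ansari et al. [6] a 4-approximation for constant $m$.

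With relaxed fairness, Mestre et al. [18] round the linear program of [1] to a 2-approximation in which group $i$ misses $O(\sqrt{k_i\log m})$ points. Kurkure et al. [15] give fast constant-factor algorithms in fixed dimension. The $(1+\epsilon)$-approximations of [1] take time exponential in $m$. To our knowledge, no polynomial time algorithm for unrestricted $m$ has been shown to beat the factor 2, even on a line.

Our tools come from fair division. Aharoni et al. [3] showed that a vertex-colored path has an independent set containing almost half of each color. Alishahi and Meunier [4] found two disjoint such sets, and iterated their theorem to split a path into $2^j$ sparse parts. Haviv [14] proved that the corresponding search problems on cycles are PPA-complete.

Splitting a necklace with $r$ colors between two thieves with $r$ cuts is also PPA-complete [11]. Alon and Graur [5] do it efficiently with $r(\log b+O(1))$ cuts, where $b$ bounds the number of beads of a color. Like them, we alternate between cutting intervals and eliminating linear dependencies. Their bound concerns the total number of cuts. In our setting a cut destroys a point, so we must bound the damage to *every* group. The rule that achieves this is the main new ingredient of our algorithm.

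Rounding by repeatedly merging two solutions along their symmetric difference goes back to Arora et al. [7]. Grandoni et al. [12] merge matchings with a necklace-type theorem, at an additive loss that is polynomial in the number of constraints. Chekuri et al. [9] handle many constraints at a multiplicative loss.

### 1.2 Our Results

Let $\ell^*$ be the optimal diversity under the exact quotas. All of our results allow $m$ to be part of the input.

1. **Line Metrics.** In Section 3.2, we show that if the quotas can be met in expectation at some diversity, then a single set of that diversity misses at most one point per group. Finding such a set is in PPA. In Section 3.3, we give a polynomial time algorithm with diversity at least $\ell^*$ in which group $i$ misses $O(\log(mk_i))$ points. In particular, it achieves $1-\epsilon$ fairness once $k_i\ge C\epsilon^{-1}\log(2m/\epsilon)$ for a suitable constant $C$. In Section 3.4, we show that a loss of zero is NP-hard, and that a sublogarithmic loss would improve on Alon and Graur [5].
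2. **Claw-Free Metrics.** In Section 4, we obtain the same polynomial time guarantee whenever no ball of radius $\gamma$ contains three points that are pairwise at least $\gamma$ apart. Here a loss of five always suffices to remove the randomness. We apply this to colored matchings, and observe that nothing similar is possible in the plane.

## 2 Background and Preliminaries

### 2.1 Fair Max-Min Diversification

Let $(\mathcal X,d)$ be an $n$-point metric space with groups $\mathcal X_1,\dots,\mathcal X_m$ and quotas $1\le k_i\le|\mathcal X_i|$. Groups with quota zero are deleted. We assume $k=\sum_i k_i\geq 2$. We write $\mathrm{div}(S)$ for the smallest distance within $S$, which is $\infty$ if $|S|\le1$. Then $\ell^*$ is the maximum of $\mathrm{div}(S)$ over sets with $|S\cap\mathcal X_i|=k_i$ for all $i$. Logarithms are in base 2.

**Definition 1 (Loss).** A set $S$ has *loss* $c$ in group $i$ if $|S\cap\mathcal X_i|\ge k_i-c$. It has loss $c$ if this holds for every group. It is an *$\alpha$-approximation* if $\mathrm{div}(S)\ge\ell^*/\alpha$.

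Surplus points can always be deleted, so we only track lower bounds on the counts.

### 2.2 Conflict Graphs and Lotteries

The *conflict graph* $G_\gamma$ joins two points if their distance is less than $\gamma$. Its independent sets are the sets of diversity at least $\gamma$. A graph is *claw-free* if no vertex has three pairwise non-adjacent neighbors, and we call a metric claw-free if all its conflict graphs are. A line is claw-free: among any three neighbors of a point, two lie on the same side of it and are adjacent.

**Definition 2 (Fair Lottery).** Let $G$ be a graph on $\mathcal X$. A *fair lottery* for $G$ is a distribution over independent sets $S$ with $\mathbb E|S\cap\mathcal X_i|\ge k_i$ for all $i$.

Let $\ell^+$ be the largest $\gamma$ for which $G_\gamma$ has a fair lottery. Then $\ell^+\ge\ell^*$, and $\ell^+$ is one of the pairwise distances. By Carathéodory's theorem, we may assume that a lottery has at most $n+1$ outcomes.

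### 2.3 Halving

A *$q$-family* is a list $I_1,\dots,I_q$ of independent sets, possibly with repetitions. Its *counts* are $N_i=\sum_a|I_a\cap\mathcal X_i|$. Let $q_0$ be the least power of two that exceeds $2n^2m$.

**Lemma 1.** From a fair lottery with at most $n+1$ outcomes, we can compute a $q_0$-family with $N_i\ge q_0k_i-2n^2$ for all $i$.

*Proof.* List an outcome of probability $\pi$ exactly $\lfloor q_0\pi\rfloor$ times, and pad with empty sets. Rounding down costs at most $n$ points per outcome, and $n(n+1)\le2n^2$. ∎

We will halve $q$ until one set remains. For even $q$, the *merge graph* $H$ of a $q$-family has a vertex $(a,v)$ for each $v\in I_a$, and this vertex belongs to the group of $v$. For each $a\le q/2$, we join $(2a-1,u)$ to $(2a,v)$ if $u=v$ or $uv$ is an edge of $G$. Thus $H$ has $N_i$ vertices in group $i$.

All $q/2$ pairs are placed in the same graph. A group therefore pays once per halving, rather than once per pair.

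**Lemma 2.**

1. An independent set of $H$ with $N_i'$ vertices in each group $i$ yields a $(q/2)$-family with counts $N'_i$.
2. If $G$ is claw-free, then every component of $H$ is a path or an even cycle.
3. If $G$ is a conflict graph on a line, then every component of $H$ is a path.

*Proof.* (1) Let $I'_a$ consist of the points $v$ for which $(2a-1,v)$ or $(2a,v)$ was chosen. This set is independent in $G$, and no point enters it twice.

(2) A point that lies in both sets of a pair forms an isolated edge of $H$. The neighbors of any other vertex $(a,v)$ are pairwise non-adjacent neighbors of $v$ in $G$, so there are at most two. Moreover, $H$ is bipartite.

(3) Consider the leftmost point $p$ of a cycle. Its two neighbors lie in $(p,p+\gamma)$ and belong to the same independent set, which is impossible. ∎

## 3 Line Metrics

In this section, $\mathcal X$ consists of real numbers $p_1<\dots<p_n$.

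### 3.1 1-Approx with Expected Fairness

**Window LP.** For a guess $\gamma$, we use the linear program of [1] with its balls replaced by windows of length $\gamma$:

$$\sum_{p_j\in\mathcal X_i}x_j\ge k_i\quad\forall i\in[m],\qquad \sum_{p_j\in[p,\,p+\gamma)}x_j\le1\quad\forall p\in\mathcal X,\qquad x\ge0 .$$

The following rounding is standard systematic sampling.

**Lemma 3.** The Window LP is feasible if and only if $G_\gamma$ has a fair lottery. In that case, a fair lottery with at most $n+1$ outcomes can be found in polynomial time.

*Proof.* The marginals of a fair lottery are feasible. Conversely, let $x$ be feasible and put $s_j=x_1+\dots+x_j$. Draw $u\in[0,1)$ uniformly, and select $p_j$ if $[s_{j-1},s_j)$ meets $u+\mathbb Z$. Since $x_j\le1$, this happens with probability $x_j$.

If $p_a<p_b<p_a+\gamma$, then $[s_{a-1},s_b)$ has length at most 1. It contains at most one element of $u+\mathbb Z$, so $p_a$ and $p_b$ are not both selected. The outcome changes only when $u$ passes the fractional part of some $s_j$. ∎

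By trying all pairwise distances, we can compute $\ell^+$ in polynomial time.

### 3.2 1-Approx with Loss 1

We use the following case of the theorem of Alishahi and Meunier.

**Theorem 1 ([4]).** Suppose the vertices of a path are partitioned into classes $V_1,\dots,V_m$ of odd sizes. Then the path has two disjoint independent sets, each containing exactly $(|V_i|-1)/2$ vertices of $V_i$ for every $i$.

A count of $qk_i-1$ becomes $(q/2)k_i-1$ under this theorem. Lemma 1 falls slightly short of such a count, so we fill the gap with dummy points. Having two sets to choose from lets us get rid of the dummies again.

**Theorem 2.** If the Window LP is feasible for $\gamma$, then there is a set of diversity at least $\gamma$ with loss 1.

*Proof.* Take the $q_0$-family given by Lemmas 3 and 1. Make each count equal to $q_0k_i-1$, either by deleting occurrences of points or by adding dummies to $I_1$. A dummy is a new isolated vertex of the conflict graph. We add at most $2n^2m<q_0$ of them.

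We maintain a $q$-family with counts $qk_i-1$ that contains fewer than $q$ dummies. Suppose $q\ge2$, so that all counts are odd. By Lemma 2, the merge graph is a union of paths; isolated dummies do not affect this. Join these paths end to end and apply Theorem 1.

We obtain two disjoint independent sets of the merge graph, each with $(q/2)k_i-1$ vertices in group $i$. One of them contains fewer than $q/2$ dummies. By Lemma 2, it gives the required $(q/2)$-family.

When $q=1$, we have a single independent set with $k_i-1$ points from each group and no dummies. ∎

**Corollary 1.** On a line, finding a set with loss 1 and diversity at least $\ell^+$ is in PPA. Unless NP = coNP, finding a 1-approximation with loss 1 is not NP-hard, even under polynomial time Turing reductions.

*Proof.* Solutions to the first problem exist by Theorem 2, and they can be checked because $\ell^+$ is computable. The proof of Theorem 2 finds one in polynomial time with $\log q_0$ calls to Theorem 1. Haviv [14] shows that finding the two sets of Theorem 1 is in PPA, even when the path is closed into a cycle. PPA is closed under Turing reductions [8].

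For the second claim, we use the argument of Megiddo and Papadimitriou [17]. Suppose that SAT reduces to finding a 1-approximation with loss 1. A nondeterministic machine can answer each query by guessing a set with loss 1 and diversity at least $\ell^+$, and checking it. Such a set always exists, and it is a valid answer because $\ell^+\ge\ell^*$. The machine can therefore certify both outcomes of the reduction, and SAT is in coNP. ∎

### 3.3 1-Approx with Logarithmic Loss

We now replace Theorem 1 by an efficient subroutine, Fair-Split. Its input is a graph $H$ whose components are paths and even cycles, with vertex groups $V_1,\dots,V_m$. We allow cycles for later use in Section 4.

**Pieces.** The algorithm discards vertices over time, and we call the components of the remaining graph *pieces*. Each piece $P$ has a bipartition $(A_P,B_P)$ and a number $t_P\in[0,1]$. These define a value $y_v=t_P$ on $A_P$ and $y_v=1-t_P$ on $B_P$.

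A piece is *settled* if $t_P\in\{0,1\}$, and *open* otherwise. Its *imbalance* is the vector $b(P)\in\mathbb Z^m$ with
$$b_i(P)=|A_P\cap V_i|-|B_P\cap V_i|.$$
We write $y(V_i)$ for the total value of the remaining vertices of $V_i$, and use two operations.

- **Discard $v$.** Delete $v$ from its piece. The resulting pieces keep their $y$-values. This lowers $y(V_i)$ by at most 1 for the group of $v$, and does not affect the other groups.
- **Reduce.** Over the open pieces, replace $(t_P)$ by a vertex of the polytope $\{t':0\le t'\le1,\ \sum_Pt'_Pb(P)=\sum_Pt_Pb(P)\}$. This preserves every $y(V_i)$. Afterwards, the imbalances of the open pieces are linearly independent.

**Overview of Fair-Split.** We would like to cut every open piece in the middle and then reduce. The difficulty is that the middle vertices may all lie in one group, which would then pay for every cut.

We therefore give each group a constant budget per round. From the middle of a piece, we walk outwards in both directions until we meet a group that can still pay. The stretch that we walk over may be almost the whole piece. However, it contains only groups that have used up their budgets. There are few such groups, so these stretches span a space of low dimension, and Reduce settles most of them.

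Give each vertex of $V_i$ the weight $1/|V_i|$, and let $w(P)$ be the total weight of $P$. The weights stay fixed throughout.

> **Algorithm 1: Fair-Split**
>
> **Input:** A union $H$ of paths and even cycles, with groups $V_1,\dots,V_m$.
> **Output:** An independent set of $H$.
>
> 1. Set $t_P=1/2$ for every component $P$, and Reduce.
> 2. Assign to each open cycle a different group that occurs in it. Discard one vertex of that group from the cycle.
> 3. While there is an open piece, perform the following *round*.
>    - (a) Give every group a budget of 8. List the open pieces as $P_1,P_2,\dots$ in order of non-increasing weight.
>    - (b) For $j=1,2,\dots$, write $P_j=v_1\cdots v_s$. Let $c$ be the least index with $w(v_1\cdots v_c)\ge w(P_j)/2$. Scan $v_c,v_{c-1},\dots,v_1$, and then scan $v_{c+1},\dots,v_s$. Each scan stops at the first vertex whose group has a positive budget, if there is one. It discards that vertex and decreases the budget by 1.
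>    - (c) Reduce.
> 4. Return $J=\{v:y_v=1\}$.

**Analysis.** Step 2 is possible because the imbalances of the open cycles are linearly independent. Their matrix has a nonzero maximal minor, and any nonzero term of that minor assigns distinct groups to the cycles. From then on, all open pieces are paths.

We measure progress by
$$\Phi=\sum_{P\text{ open}}w(P)^3.$$

**Lemma 4.** Every round decreases $\Phi$ by a factor of at least 2.

*Proof.* Step 3(b) breaks $P_j$ into at most three pieces. The *core* consists of the vertices that the two scans passed over. The two *ends* consist of the vertices beyond the discarded ones.

By the choice of $c$, each end weighs at most $w(P_j)/2$. All ends together therefore contribute at most $2\Phi/8=\Phi/4$ to the new potential.

We now bound the contribution of the cores. Processing $P_1,\dots,P_j$ discards at most $2j$ vertices, so at that time at most $j/4$ groups have no budget left. The cores of $P_1,\dots,P_j$ contain only vertices of these groups. Their imbalances thus lie in a space of dimension at most $j/4$, and at most $j/4$ of these cores are open after Step 3(c).

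This holds for every $j$. Hence the $a$-th core that stays open comes from a piece $P_j$ with $j\ge4a$. Since the pieces are sorted, the cube of its weight is at most
$$w(P_{4a})^3\le\tfrac14\left(w(P_{4a-3})^3+w(P_{4a-2})^3+w(P_{4a-1})^3+w(P_{4a})^3\right).$$
Summing over $a$, the open cores contribute at most $\Phi/4$. ∎

**Lemma 5.** Fair-Split runs in polynomial time. It returns an independent set $J$ such that, for every nonempty group,
$$|J\cap V_i|\ge\frac{|V_i|}2-24\log(m|V_i|)-9 .$$

*Proof.* At termination every piece is settled, so $J$ takes one side of each piece. Different pieces are non-adjacent. Hence $J$ is independent, and $|J\cap V_i|$ is the final value of $y(V_i)$. This value starts at $|V_i|/2$, so it suffices to count the vertices discarded from $V_i$.

The total weight is at most $m$. By Lemma 4, we have $\Phi\le m^32^{-R}$ after $R$ rounds. While some open piece contains a vertex of $V_i$, we have $\Phi\ge|V_i|^{-3}$. Group $i$ can therefore be charged in at most $3\log(m|V_i|)+1$ rounds. It loses at most 8 vertices in each of them, and at most one in Step 2.

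*Running Time.* Let $N$ be the number of vertices of $H$. There are $O(\log(mN))$ rounds, and each solves one linear program. Since $\|b(P)\|_2\le|P|$, Cramer's rule and Hadamard's inequality show that a Reduce multiplies the common denominator of the $t_P$ by at most $\prod_P|P|\le2^N$. All numbers therefore have polynomial length. ∎

We next apply Fair-Split at every level of the halving. A point lost from a $q$-family costs only $1/q$ on average, so the last few levels dominate the total.

**Lemma 6.** Given a claw-free graph and a fair lottery for it with at most $n+1$ outcomes, we can find in polynomial time an independent set with loss $48\log(mk_i)+115$ in each group $i$.

*Proof.* Define the *deficit* of group $i$ in a $q$-family as $k_i-N_i/q$. In the family of Lemma 1, every deficit is at most 1.

While $q\ge2$, delete occurrences of points until $N_i\le qk_i$. This only raises negative deficits to zero. Then run Fair-Split on the merge graph, and pass to a $(q/2)$-family by Lemma 2. By Lemma 5, the deficit of group $i$ grows by at most
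$$\frac2q\bigl(24\log(mqk_i)+9\bigr).$$
Summing over $q=2^j$, the final deficit is at most
$$1+\sum_{j\ge1}2^{1-j}\bigl(24j+24\log(mk_i)+9\bigr)=48\log(mk_i)+115 .$$
There are $\log q_0$ levels, and each merge graph has at most $q_0n$ vertices. ∎

Applying Lemmas 3 and 6 with $\gamma=\ell^+$ gives the main theorem of this section.

**Theorem 3.** On a line, for any number of groups, there is a deterministic polynomial time algorithm that returns a set $S$ with $\mathrm{div}(S)\ge\ell^*$ and
$$|S\cap\mathcal X_i|\ge k_i-O(\log(mk_i))\qquad\text{for all } i\in[m].$$

### 3.4 Hardness of Approximation

We first show that some loss is necessary. Hardness of this kind is known for systems of distant representatives [10]. We include a short proof because it also shows that Theorem 2 is tight.

**Theorem 4.** On a line, it is NP-hard to find an $\alpha$-approximation with loss 0 for any $\alpha<2$. Moreover, there are instances with $\ell^+\ge2\ell^*$.

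*Proof.* SAT is NP-hard when every clause has two or three literals and every literal occurs at most twice [22]. For the $a$-th literal, place a *center* at $10a$, and place one point for each of its occurrences at $10a-1$ or $10a+1$. The two centers of a variable form a group, and so do the occurrence points of a clause. All quotas are 1.

Interpret choosing a center as setting its literal to false. A fair set avoids distance 1 exactly when it chooses an occurrence of a true literal from every clause. So $\ell^*\ge2$ if the formula is satisfiable, and $\ell^*=1$ otherwise. In both cases, $x\equiv1/2$ is feasible for the Window LP with $\gamma=2$. ∎

We now relate Theorem 3 to necklace splitting. There, the input is a string of beads with $2a_i$ beads of each color $i\in[r]$. We must cut it into few intervals and hand these to two thieves, so that each thief receives $a_i$ beads of color $i$.

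**Theorem 5.** Let $\alpha<2$. Suppose that a polynomial time algorithm finds an $\alpha$-approximation with loss $f$ on every line instance with at most $2r$ groups and quotas at most $b$. Then necklaces with $r$ colors and at most $b$ beads per color can be split in polynomial time with $6r(f+1)+1$ cuts.

*Proof.* If bead $j$ has color $i$, place the point $2j$ in a group $\mathcal X_i^+$ and the point $2j+1$ in a group $\mathcal X_i^-$. The vector $x\equiv1/2$ is feasible for the Window LP with $\gamma=2$ and quotas $a_i$. By Theorem 2, the instance with quotas $a_i-1$ has $\ell^*\ge2$.

Run the algorithm on this instance. Its output $S$ has diversity greater than 1, so it contains no two consecutive integers. After deleting surplus points, $S$ has between $a_i-1-f$ and $a_i$ points in each of $\mathcal X_i^+$ and $\mathcal X_i^-$.

Give bead $j$ to the first thief if $2j\in S$, and to the second if $2j+1\in S$. This leaves $u\le2r(f+1)$ beads unassigned, and we distribute them to complete both shares.

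The unassigned beads are next to at most $2u$ cuts, and they separate the other beads into at most $u+1$ runs. Within a run, a bead of the second thief cannot be followed by a bead of the first, since $S$ would then contain $2j+1$ and $2j+2$. Each run therefore needs at most one cut, for a total of at most $3u+1$. ∎

Thus a constant loss would give $O(r)$ cuts. A loss of $o(\log(mb))$ would already improve on the $O(r\log b)$ cuts of [5] for $b\ge r$. We know of no polynomial time algorithm that does either.

## 4 Claw-Free Metrics

Lemma 6 uses only claw-freeness, so it applies beyond the line. One example is a circle, which models periodic attributes such as the time of day. Another is a table with two categorical attributes under the Hamming distance, whose only nontrivial conflict graph is the line graph of a bipartite graph.

### 4.1 1-Approx with Constant and Logarithmic Loss

**Theorem 6.** Let $G$ be a claw-free graph with groups and quotas. We can decide in polynomial time whether $G$ has a fair lottery. If it does, then:

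1. an independent set with loss $48\log(mk_i)+115$ in each group $i$ can be found in polynomial time;
2. an independent set with loss 5 exists.

*Proof.* Maximum weight independent sets in claw-free graphs can be computed in polynomial time [19, 21]. By the equivalence of optimization and separation [13], we can test whether some point of the independent set polytope meets the quotas. By the same machinery, we can write such a point as a convex combination of at most $n+1$ independent sets. Part (1) now follows from Lemma 6.

For part (2), we run the halving again. Given a merge graph with counts $N_i$, perform Steps 1 and 2 of Fair-Split, and delete the vertices of value 0. What remains is a union of paths. It satisfies $y_u+y_v\le1$ on every edge, and $y(V_i)\ge N_i/2-1$ for every group.

Place these paths on a line, with adjacent vertices at distance 1 and different paths at distance at least 2. Then $y$ is feasible for the Window LP with $\gamma=2$ and quotas $\lfloor N_i/2\rfloor-1$, where we ignore groups whose quota is not positive. Theorem 2 gives an independent set with at least
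$$\lfloor N_i/2\rfloor-2\ \ge\ N_i/2-5/2$$
vertices in each group $i$.

Passing from $q$ sets to $q/2$ sets therefore raises each deficit by at most $5/q$. The initial deficit is at most 1, and the sum of $5/q$ over $q=2,4,\dots,q_0$ is less than 5. The final deficit is an integer less than 6. ∎

**Corollary 2.** In claw-free metrics, a 1-approximation with loss $O(\log(mk_i))$ in each group $i$ can be found in polynomial time. Unless NP = coNP, finding a 1-approximation with loss 5 is not NP-hard.

*Proof.* Compute $\ell^+$ by trying all pairwise distances, and apply Theorem 6 to $G_{\ell^+}$. The second claim follows as in Corollary 1. ∎

### 4.2 Matchings with Color Quotas

Line graphs are claw-free, and their independent sets are matchings. Theorem 6 therefore specializes as follows.

**Corollary 3.** Suppose the edges of a graph are partitioned into classes $E_1,\dots,E_m$, and some point of its matching polytope has weight at least $k_i$ on each $E_i$, where the $k_i$ are positive integers. Then some matching contains at least $k_i-5$ edges of each class. A matching with $k_i-O(\log(mk_i))$ edges of each class can be found in polynomial time.

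For example, a bipartite graph of maximum degree $\Delta$ has a matching with at least $\lfloor|E_i|/\Delta\rfloor-5$ edges of every class, however many classes there are.

### 4.3 Hardness in the Plane

The plane is not claw-free, and there even a single group rules out small losses.

**Theorem 7.** For every constant $\delta\in(0,1)$, it is NP-hard to find a 1-approximation with loss $k^{1-\delta}$ in the Euclidean plane, even for $m=1$.

*Proof.* It is NP-hard to decide whether a planar point set contains $k_0$ points at pairwise distance at least $\gamma$ [23]. Take $t=\lceil k_0^{1/\delta}\rceil+1$ far-apart copies of such an instance, and set $k=tk_0$. Then $k^{1-\delta}<t$.

In a yes-instance, the output has diversity at least $\gamma$ and more than $t(k_0-1)$ points. In a no-instance, no such set exists. ∎

## 5 Conclusion

We showed that, on a line and in every claw-free metric, the optimal diversity can be reached in polynomial time for any number of groups, with each group missing only logarithmically many points. On a line, one missing point per group is exactly the price of turning expected fairness into guaranteed fairness, and it is enough to place the problem in PPA.

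We leave open whether a loss of 1, or any constant loss, is achievable in polynomial time. Theorem 5 shows that this would require progress on necklace splitting. Haviv's PPA-hardness result [14] does not settle the question, since its instances allow only half a point of loss relative to the fractional solution. Other directions are to remove $m$ from the bound of Theorem 3, and to find the best constant in Theorem 6.
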